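# Sharp Exponential Barriers to Mixing and Driver Recovery in Delayed Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The drivers of a stochastic delay differential equation can be identified from one long trajectory, but existing guarantees do not say how its length must grow with the delays. In this work, we answer this question for scalar damped equations with unit noise, feedback bounded by $K$, and largest delay $\tau$. The worst-case mixing time is $\exp((1+o(1))K^2\tau/2)$, and $O(\log\tau)$ delays suffice to come arbitrarily close to this exponent. One fixed equation with two delays already needs time $\exp(c\sqrt\tau)$ for most choices of the delays. The barrier is also statistical. With $d$ drivers, the minimax observation time for recovering them is $\exp(\Theta(\min\{d,\tau\}))$, and for $d\gg\tau$ its exponent is again $K^2\tau/2$. The lower bound holds for every estimator, even with continuous observations and only two candidate models. The $L_0$-penalized estimator attains it on the exponential scale.

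## 1 Introduction

Delayed feedback allows a system with one variable to retain a whole window of its past. Such systems are modelled by stochastic delay differential equations (SDDEs). Their *drivers* are the present and lagged values on which the drift depends.

Boussard, Debouchage and Saulus (2026), henceforth BDS, prove that the drivers are identifiable. Under a dissipativity condition, they show that the process converges exponentially fast to equilibrium (their Theorem 3). They deduce that an $L_0$-penalized estimator recovers the drivers from a sufficiently long stationary trajectory (their Theorem 4). The required length is expressed through an unspecified mixing rate.

Their dissipativity condition does not involve the lengths of the delays. One might therefore hope that a scalar system with fixed damping, feedback strength and noise mixes in time polynomial in the largest delay. Failing that, one might hope that a better estimator could avoid waiting for it to mix. We show that the first hope already fails with two delays, and that the second depends on the number of drivers.

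**Main contributions:**

- We determine the worst-case mixing time on the exponential scale, including the constant (Theorem 1).
- We give a fixed equation with two delays whose mixing time is at least exponential in a Diophantine quantity, typically of order $\sqrt\tau$ (Theorem 2).
- We prove an exponential lower bound for driver recovery by any estimator (Theorem 3), together with matching upper bounds (Theorem 4 and Corollary 1).

## 2 Related work

Ergodicity of SDDEs was studied by Scheutzow (1984), Hairer, Mattingly and Scheutzow (2011), and Butkovsky and Scheutzow (2017). Explicit rates are available under contractivity (Bao, Wang and Yuan, 2014). Without contractivity, the Girsanov argument of BDS (Lemma 5) gives an overlap whose exponent involves the number of delays, a Lipschitz constant and the radius of a ball of histories. Our upper bound on mixing also uses Girsanov's theorem, together with the weighted metric of Hairer and Mattingly (2011). The main work is to show that it is attained.

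Slow relaxation under delay has been studied without noise (Grotta-Ragazzo, Pakdaman and Malta, 1999) and for weak noise (Schwartz et al., 2015; Kyrychko and Schwartz, 2018). Here the noise is fixed and the delay grows. Arecchi et al. (1992) interpreted a long delay as a spatial dimension, and Yanchuk and Giacomelli (2014) extended this picture to two delays. Faggian et al. (2018) gave experimental and numerical evidence of an absorbing phase transition with one delay and multiplicative noise, and suggested studying several delays. We know of no earlier proof of slow mixing of the kind obtained here, with point delays and fixed additive noise.

Our constructions borrow three ideas. Majority over a long window preserves information (Bramson and Kalikow, 1993). Logarithmically many random shifts approximate an average (Alon and Roichman, 1994). Toom's majority rule is stable under noise (Toom, 1980), with finite-volume versions due to Berman and Simon (1988) and Gács (2021). Our Lemma 3 is a version of Toom's combinatorial argument; see also Swart, Szabó and Toninelli (2022).

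Lower bounds on observation time are known for networks of diffusions (Bento, Ibrahimi and Montanari, 2011) and for weakly interacting Hawkes processes (Linkerhägner et al., 2026). They do not address the length of the memory. Learning without mixing is known for linear systems (Simchowitz et al., 2018) and for Glauber dynamics, at a cost exponential in the degree (Bresler, Gamarnik and Shah, 2018). Theorem 4(a) carries this principle over to delayed systems, where the coordinates of different lagged states are interleaved in time.

## 3 Method

We consider the scalar equation

$$dX_t=G(Z_t)\,dt+dW_t,\qquad G(x_0,\dots,x_q)=-x_0+N(x_0,\dots,x_q),\tag{1}$$

where $Z_t=(X_{t-\tau_a})_{a=0}^q$ and $0=\tau_0<\tau_1<\dots<\tau_q=\tau$.

**Assumption 1 (Bounded feedback).** We have $\tau\ge1$, and $N$ is locally Lipschitz with $|N|\le K$.

This is the damped architecture of BDS. Since $x_0G\le (K^2-x_0^2)/2$, their dissipativity assumption holds with constants depending only on $K$, and with all delayed coefficients equal to zero. By their Proposition 2, the equation is well posed and the segment process $(X_{t+s})_{-\tau\le s\le0}$ has a unique invariant law $\pi$. Write $P_t$ for its transition kernel, and set

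$$t_{\rm mix}=\inf\Big\{t:\ \sup_{\|\varphi\|_\infty\le K}\|P_t(\varphi,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.$$

Let $\mu$ be the stationary law of $Z_t$. The *mask* $S\subseteq\{0,\dots,q\}$ is the set of arguments on which $G$ depends. As in BDS, the *signal strength* $s_a$ is the $L^2(\mu)$ distance from $G$ to the functions that do not depend on $x_a$, and $s_{\min}=\min_{a\in S}s_a$. A trajectory observed on $[0,T]$ has effective horizon $T_\circ=T-\tau$.

### 3.1 Worst-case mixing time

We first quantify ergodicity. All proofs are given in Appendix A.

**Theorem 1 (Sharp mixing exponent).** *Fix $K>0$.*

*(i) There is $C=C(K)$ such that, under Assumption 1,*

$$\|P_t(\varphi,\cdot)-\pi\|_{\rm TV}\le2(1+|\varphi(0)|)e^{-\gamma t},\qquad \gamma=\exp\big(-K^2\tau/2-C\sqrt\tau\big).$$

*(ii) For every $\epsilon\in(0,1)$ there are $g,C>0$ with the following property. For all large $\tau$, one can choose $q\le C\log\tau$ delays such that $N=K\tanh\big(\frac gq\sum_{a=1}^qx_a\big)$ gives*

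$$t_{\rm mix}\ge\exp\big((1-\epsilon)K^2\tau/2\big).$$

In words, the slowest systems forget their past at the rate at which the noise cancels the feedback over an entire delay window. With any fixed damping rate and noise $\sigma\,dW_t$, rescaling gives the exponent $K^2\tau/(2\sigma^2)$.

### 3.2 Slow mixing with two delays

The number of delays in Theorem 1(ii) grows with $\tau$. We now fix the drift completely:

$$dX_t=\big[-X_t+K\tanh(X_t+X_{t-\tau_1}+X_{t-\tau_2})\big]dt+dW_t.\tag{2}$$

The relevant parameter measures how far the delays are from a low-order resonance:

$$\ell(\tau_1,\tau_2)=\min_{(n_1,n_2)\in\mathbb Z^2\setminus\{0\}}\big(|n_1|+|n_2|+|n_1\tau_1+n_2\tau_2|\big).$$

**Theorem 2 (Two delays suffice).** *There are absolute constants $K_0,c>0$ such that, for $K\ge K_0$ and $\ell(\tau_1,\tau_2)\ge5$, equation (2) satisfies*

$$t_{\rm mix}\ge\exp\big(cK^2\ell(\tau_1,\tau_2)\big).$$

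*For $\tau>1$ we have $\ell(\sqrt\tau,\tau)\ge\sqrt\tau/2$. For $\eta\in(0,1)$, we have $\ell(\tau_1,\tau)>\eta\sqrt\tau$ for all but a fraction $2\eta^2$ of the values $\tau_1\in(0,\tau)$.*

Thus no mixing bound polynomial in $\tau$ holds under the assumptions of BDS, even if its constants may depend arbitrarily on the drift function and the noise.

### 3.3 A lower bound for driver recovery

Slow mixing invalidates time averages, but it need not prevent other methods from finding the drivers. The next construction rules out all methods.

**Theorem 3 (Exponential observation time is necessary).** *Fix $K>0$ and $\epsilon\in(0,1)$. There are $h,c,C>0$ such that, for all large $q$ and the delays $\tau_a=ah$, there are two smooth systems satisfying Assumption 1 with the following properties.*

*(i) Their masks are $\{0,\dots,q-1\}$ and $\{0,\dots,q\}$. Both satisfy $\sum_a\|\partial_aN\|_\infty\le C$ and $s_{\min}\ge c/q$. In the second, $s_q\ge c$.*

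*(ii) If $T\le\exp((1-\epsilon)K^2\tau/2)$, every estimator of the mask from the stationary path $(X_t)_{0\le t\le T}$ errs with probability at least $1/5$ under one of the two systems.*

The disputed driver has signal strength bounded away from zero. It acts in a regime carrying about half of the stationary mass, which a trajectory started in the other regime is unlikely to visit.

### 3.4 Matching upper bounds

**Assumption 2 (Finite model class).** The class $\mathcal H$ is a finite set of pairs $(\widetilde G,\widetilde S)$ containing $(G,S)$. Each $\widetilde G$ has the form (1), satisfies Assumption 1 with the true delays, and depends only on the arguments in $\widetilde S$, where $|\widetilde S|\le d$. The true system has $s_{\min}\ge s$, where $s\in(0,1]$.

We use the continuous-observation form of the $L_0$ estimator of BDS:

$$(\widehat G,\widehat S)\in\arg\min_{\mathcal H}\Big\{\int_\tau^T\widetilde G(Z_t)^2dt-2\int_\tau^T\widetilde G(Z_t)\,dX_t+\lambda|\widetilde S|\Big\}.\tag{3}$$

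**Theorem 4 (Finite-sample recovery).** *Let Assumptions 1 and 2 hold, with $X$ stationary. For $\delta,\epsilon\in(0,1)$, put $\Lambda=\log(5|\mathcal H|/\delta)$ and $\lambda=5\Lambda$. There is $C=C(K,\epsilon)$ such that $\mathbb P(\widehat S=S)\ge1-\delta$ under either condition*

$$\text{(a)}\quad T_\circ\ge e^{Cd}(\Lambda/s^2)^{1+\epsilon},\qquad\qquad\text{(b)}\quad T_\circ\ge e^{K^2\tau/2+C\sqrt\tau}(d\Lambda/s^2)^2.$$

Condition (a) does not involve the delays. By comparison, the block length in Theorem 4 of BDS forces $T_\circ\ge c_Kt_{\rm mix}/s_{\min}^4$. For the systems of Theorem 2, $s_{\min}$ is bounded below in terms of $K$ alone (Appendix A.4). Within a fixed finite class, their drivers can therefore be recovered from a bounded effective horizon, although mixing typically takes time at least $e^{c\sqrt\tau}$.

To state the minimax consequence, fix $K$. Consider classes of at most $2^d$ systems satisfying Assumption 1, with common delays whose maximum lies in $[1,\tau]$. Require each member to have at most $d$ drivers and $s_{\min}\ge d^{-2}$. Let $T^*(d,\tau)$ be the infimum of the effective horizons at which every such class admits an estimator of the mask that succeeds with probability at least $9/10$ under each member, from stationary data.

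**Corollary 1 (Minimax observation time).** *As $d,\tau\to\infty$ with $\log d=o(\tau)$,*

$$\log T^*(d,\tau)=\Theta(\min\{d,\tau\}).$$

*If also $d/\tau\to\infty$, then $\log T^*(d,\tau)=(1+o(1))K^2\tau/2$.*

## 4 Discussion

These results show how far the finite-sample guarantee of BDS can be improved. For dense masks, paying for mixing is optimal in the worst case, including the constant in the exponent. For sparse masks, that cost can be replaced by one exponential in the number of drivers, and this exponential is also necessary.

The lower bounds hold for continuous observations, and hence on every sampling grid. The upper bounds are limited to the model (1) and, for recovery, to finite classes. For fixed $T$, the Euler excess risks of BDS converge in probability to those of (3) as the mesh vanishes. Our proof leaves a positive margin, so Theorem 4 also holds for their estimator with probability $1-2\delta$ on sufficiently fine grids. We do not quantify the mesh.

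We also do not determine the exact mixing time of (2). For typical delays, our bounds place its logarithm between the orders $\sqrt\tau$ and $\tau$.

## A Proofs

We first collect two standard estimates and then prove the theorems in order. Theorem 2 is independent of the others. Theorems 3 and 4 both use Theorem 1(i).

### A.1 Notation

Write $N_t=N(Z_t)$ and $k_0(t)=e^{-t}\mathbf 1_{t\ge0}$. For a deterministic Borel set $B$, put $U^B_t=\int_Bk_0(t-s)\,dW_s$. We use two solutions, both indexed by $\mathbb R$.

- The solution from the constant history $K$ is extended by $X_t=N_t=K$ for $t<0$. Here $U=U^{[0,\infty)}$.
- The stationary solution is driven by a two-sided Brownian motion whose increments after time $t$ are independent of the past $\mathcal F_t$. Here $U=U^{\mathbb R}$.

In both cases, variation of constants gives

$$X=Y+U,\qquad Y=k_0*N,\qquad |Y|\le K,\qquad \dot Y=N-Y,\qquad \operatorname{Var}U_t\le\tfrac12.\tag{4}$$

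If $N$ is odd, uniqueness makes $\pi$ symmetric under $\varphi\mapsto-\varphi$.

We use Dudley's entropy bound and the following two Gaussian inequalities (Lifshits, 2012).

**(G1) Concentration.** Let $\Phi$ be a continuous seminorm of $U^B$ on a bounded interval. If adding $b\,dt$ to $dW$ always changes $\Phi$ by at most $\sigma\|b\|_2$, then $\mathbb P(\Phi>\mathbb E\Phi+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$.

**(G2) Shifts.** If $\mathcal A$ is a symmetric Borel set of paths and $\psi$ is Lipschitz with compact support in $[0,\infty)$, then

$$\mathbb P(U^{[0,\infty)}-\psi\in\mathcal A)\ge e^{-\|\dot\psi+\psi\|_2^2/2}\,\mathbb P(U^{[0,\infty)}\in\mathcal A).$$

**Lemma 1 (Change of measure).** *Let $u$ be progressively measurable on a bounded interval, with $\int u^2dt\le\mathcal E$ for a constant $\mathcal E$. Define $d\mathbb Q/d\mathbb P=\exp(-\int u\,dW-\frac12\int u^2dt)$. Then $\widetilde W=W+\int u\,dt$ is a $\mathbb Q$-Brownian motion and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{\mathcal E}$. For $F\ge0$ and conjugate exponents $\beta,\beta'>1$,*

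$$(\mathbb E_{\mathbb Q}F)^\beta\le e^{\beta'\mathcal E/2}\,\mathbb E_{\mathbb P}F^\beta,$$

*and likewise with $\mathbb P$ and $\mathbb Q$ exchanged. For $\mathcal F_t$-measurable $F$, this also holds conditionally on $\mathcal F_s$, with $\mathcal E$ a bound on $\int_s^tu^2$.*

*Proof.* Girsanov's theorem applies by Novikov's condition. For $b>1$, the $b$-th power of either density is an exponential martingale times a factor at most $e^{b(b-1)\mathcal E/2}$. Now apply Hölder's inequality. ∎

**Lemma 2 (Window averages).** *Let $\alpha$ be uniform on $\{h,2h,\dots,w\}$ for fixed $h\in(0,1]$, or uniform on $[0,w]$, in which case put $h=0$. For fixed $x>0$, as $w\to\infty$,*

$$\mathbb P\Big(\sup_{[t,t+1]}|\alpha*U^B|>x\Big)\le\exp\Big(-\frac{(x^2-o(1))\,w}{2(1+h)}\Big),$$

*uniformly in $t$ and $B$.*

*Proof.* The variance at any time is at most $\|\alpha*k_0\|_\infty\|\alpha*k_0\|_1\le(1+h)/w$. An increment over a time $y$ has variance at most $\min(y,8/w)$, since $\|k_0(\cdot+y)-k_0\|_2^2=1-e^{-y}$. By Dudley's bound, the expected supremum tends to zero. Apply (G1). ∎

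### A.2 Worst-case mixing time

For the upper bound, we compare every initial history with a single Ornstein–Uhlenbeck process.

**Proof of Theorem 1(i).** Put $H=\tau+1$, $R=8(K+1)$ and $\mathcal E=K^2\tau+(K+R)^2$.

*Step 1: Overlap.* Suppose $x=\varphi(0)$ satisfies $|x|\le R$. Then $V_t=X_t-(1-t)_+x$ starts from zero and solves

$$dV_t=(-V_t+u_t)\,dt+dW_t,\qquad u_t=N_t+tx\mathbf 1_{t<1},\qquad\int_0^Hu_t^2\,dt\le\mathcal E.$$

Under the measure $\mathbb Q$ of Lemma 1, the segment $X|_{[1,H]}=V|_{[1,H]}$ has a law $\nu$ that does not depend on $\varphi$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $3/4$,

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int u\,d\widetilde W-\frac12\int u^2dt\Big)\ge e^{-\mathcal E/2-2\sqrt{\mathcal E}}=:2p.$$

Hence $P_H(\varphi,\cdot)\ge2p\,\nu_\varphi$ for a measure $\nu_\varphi\le\nu$ of mass at least $3/4$. Two such measures share mass at least $1/2$. Any two of these kernels therefore have total variation distance at most $1-p$.

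*Step 2: Contraction.* For two histories, put $v=|\varphi(0)|+|\psi(0)|$ and $\varrho=\mathbf 1_{\varphi\ne\psi}(1+pv/R)$. Couple their time-$H$ segments maximally, and denote the new values by $v'$ and $\varrho'$.

Since $\mathbb E|X_H|\le|x|/4+K+1$ for every $x$, we have $\mathbb Ev'\le(v+R)/4$. For distinct histories, it follows that $\mathbb E\varrho'\le1-p/2$ if $v\le R$, and $\mathbb E\varrho'\le1+pv/(2R)$ if $v>R$. In both cases $\mathbb E\varrho'\le(1-p/4)\varrho$.

Iterate with $\psi\sim\pi$, for which $\mathbb E|\psi(0)|\le K+1$. The distance to $\pi$ is nonincreasing in time, so

$$\|P_t(\varphi,\cdot)-\pi\|_{\rm TV}\le(1-p/4)^{\lfloor t/H\rfloor}\Big(1+\frac{p(|x|+K+1)}R\Big)\le2(1+|x|)e^{-pt/(4H)}.$$

Finally, $\log(4H/p)\le K^2\tau/2+C\sqrt\tau$. ∎

For the lower bound, we choose a few delays whose average imitates the average over the whole window. The imitation need only hold in $L^2$, but it must fail much less often than the window average changes sign.

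**Proof of Theorem 1(ii).** Choose $\rho\in(0,K/7)$ with $(K-7\rho)^2>(1-\epsilon)K^2$, and $g$ with $K\tanh(g\rho)\ge K-\rho$. Put $\eta=\min\{1/(4K^2),\rho^3/(50K)\}$. Start from the constant history $K$.

*Step 1: Choice of delays.* Take $\tau$ and $q-1$ independent uniform points of $[0,\tau]$ as delays. Let $\alpha$ be their empirical measure, and let $\bar\alpha$ be uniform on $[0,\tau]$.

The difference of their Fourier transforms is $2\tau$-Lipschitz. For large $q$, Hoeffding's inequality shows that its modulus at a fixed frequency exceeds $\eta/2$ with probability at most $4e^{-cq\eta^2}$. Take a union bound over a grid of $O(\tau/\eta^2)$ frequencies. For some $q\le C\log\tau$, we can then fix delays for which the modulus is at most $\eta$ throughout $[-2/\eta,2/\eta]$.

The kernel $k=(\alpha-\bar\alpha)*k_0$ consequently satisfies

$$|\hat k(\omega)|\le\min(\eta,2/|\omega|),\qquad\|k\|_2^2\le2\eta.$$

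*Step 2: Approximation error.* Put $D=(\alpha-\bar\alpha)*X=k*N+\Xi$, where $\Xi=(\alpha-\bar\alpha)*U$. Splitting $N$ at time $t-3\tau$ and using Plancherel's theorem gives, for large $\tau$,

$$\|k*N\|_{L^2[t-\tau,t]}\le\eta K\sqrt{3\tau}+2Ke^{-\tau}\sqrt\tau\le\sqrt{\eta\tau}.$$

For an integer $j$, the seminorm $\|\Xi\|_{L^2[j-\tau,j+1]}$ has mean at most $2\sqrt{\eta\tau}$ and satisfies (G1) with $\sigma=\eta$. It exceeds $4\sqrt{\eta\tau}$ with probability at most $e^{-2\tau/\eta}\le e^{-8K^2\tau}$.

Let $T=\exp((1-\epsilon)K^2\tau/2)$. By Lemma 2 and a union bound, with probability $1-o(1)$ we have, for all $t\in[0,T]$,

$$\|D\|_{L^2[t-\tau,t]}^2\le25\eta\tau,\qquad|(\bar\alpha*U)_t|\le K-6\rho.\tag{5}$$

*Step 3: Persistence.* Assume (5) and put $m=\bar\alpha*X$, so that $m_0=K$. Suppose $m\ge2\rho$ on $[0,t]$. For $s\in[t-\tau,t]$, we then have $N_s\ge K-\rho$ unless $|D_s|>\rho$. The exceptional times occupy a fraction at most $25\eta/\rho^2\le\rho/(2K)$ of this window. Hence $(\bar\alpha*N)_t\ge K-2\rho$. By (4), for large $\tau$,

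$$m_t=(\bar\alpha*N)_t-\frac{Y_t-Y_{t-\tau}}\tau+(\bar\alpha*U)_t\ge3\rho.$$

By continuity, $m$ stays positive on $[0,T]$. Under $\pi$, symmetry shows that the window average is positive with probability at most $1/2$. The distance to $\pi$ is thus at least $1/2-o(1)$ throughout $[0,T]$. ∎

### A.3 Slow mixing with two delays

We unfold time into $\mathbb Z^3$, with one direction for the instantaneous dynamics and one for each delay. Let $e_0,e_1,e_2$ be the standard basis, and put

$$\mathcal Z_1=\{e_0,e_1\},\qquad\mathcal Z_2=\{e_0,e_2\},\qquad\mathcal Z_3=\{e_1,e_2,e_0+e_1,e_0+e_2\}.$$

**Lemma 3 (Toom's argument).** *Let $\Gamma\subset\mathbb Z^3$ be finite, with some sites called faulty. Suppose each nonfaulty $v\in\Gamma$ has successors $p_i(v)\in\Gamma\cap(v+\mathcal Z_i)$ for $i=1,2,3$, and join it to them by edges. Then every site of $\Gamma$ belongs to a connected set $H\subseteq\Gamma$ containing at least $|H|/9$ faulty sites.*

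*Proof.* The linear forms

$$L_1(v)=v_0+v_1-4v_2,\qquad L_2(v)=v_0-4v_1+v_2,\qquad L_3(v)=-2v_0+3v_1+3v_2$$

sum to zero, and $L_i\ge1$ on $\mathcal Z_i$. Their maxima on $\mathcal Z_1\cup\mathcal Z_2\cup\mathcal Z_3$ are $2$, $2$ and $3$. Let $f(H)$ count the faulty sites of $H$.

We may assume that $\Gamma$ is connected. We show by induction on $|\Gamma|$ that any three sites $u_1,u_2,u_3\in\Gamma$ lie in a connected set $H$ with

$$|H|+\sum_iL_i(u_i)\le9f(H)-8.\tag{6}$$

Taking $u_1=u_2=u_3$ then proves the lemma.

If $|\Gamma|=1$, its site is faulty and (6) holds. Otherwise choose $v\in\Gamma$ with minimal coordinate sum. It is not a successor of any site, so connectedness makes it nonfaulty. Each component of $\Gamma\setminus\{v\}$ satisfies the hypotheses and contains a successor of $v$.

Set $u_i'=p_i(v)$ if $u_i=v$, and $u_i'=u_i$ otherwise. Each replacement raises $\sum_iL_i(u_i)$ by at least one. If all $u_i'$ lie in one component, apply induction there, and add $v$ if a replacement was made.

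Otherwise they meet components $\Gamma_1,\dots,\Gamma_m$, where $m\in\{2,3\}$ and $u_i'\in\Gamma_{j(i)}$. Choose a successor $w_j\in\Gamma_j$ of $v$. Apply induction in $\Gamma_j$ to the sites $u_i^j$, defined as $u_i'$ if $j(i)=j$ and as $w_j$ otherwise. The resulting set $H_j$ contains $w_j$. Thus $H=\{v\}\cup\bigcup_jH_j$ is connected and contains all $u_i$. Since the forms sum to zero,

$$\sum_iL_i(u_i')-\sum_{i,j}L_i(u_i^j)=\sum_iL_i(w_{j(i)}-v)\le7.$$

The left side of (6) is therefore at most $8+9f(H)-8m\le9f(H)-8$. ∎

**Proof of Theorem 2.** Take $K\ge27$, start from the constant history $K$, and fix $t\ge0$. For $v\in\mathbb Z^3$, put

$$t_v=t-2v_0-\tau_1v_1-\tau_2v_2.$$

Call $v$ *good* if $Y\ge0.7K$ on $[t_v-2,t_v]$, and *bad* otherwise. Call it *faulty* if $|U|>K/10$ somewhere on the three intervals $[t_v-4,t_v]-\tau_a$, $a=0,1,2$.

*Step 1: A majority rule.* Let $v$ be nonfaulty and $s\in[t_v-4,t_v]$. Suppose two of the three values $Y_{s-\tau_a}$ are at least $0.7K$. Then $\sum_aX_{s-\tau_a}\ge1.4K-K-0.3K=0.1K$, and so $N_s\ge0.99K$.

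If both sites of $v+\mathcal Z_1$ are good, then $Y_{t_v-2}\ge0.7K$, and $\dot Y>0$ whenever $Y=0.7K$ on $[t_v-2,t_v]$. Hence $v$ is good. The same holds for $\mathcal Z_2$.

If all sites of $v+\mathcal Z_3$ are good, then $N\ge0.99K$ on $[t_v-4,t_v]$. On $[t_v-2,t_v]$ this gives $Y\ge(0.99-1.99e^{-2})K>0.7K$, so $v$ is again good.

A bad nonfaulty site therefore has a bad successor in each $v+\mathcal Z_i$. Let $\Gamma$ be the set of bad sites with nonnegative coordinates. These sites have $t_v>0$, and $\ell\ge5$ implies $\tau_1\ge4$. Hence $|\Gamma|\le(t+1)^3$, and Lemma 3 applies.

*Step 2: Joint probability of faults.* Consider $f$ sites whose times $t_v$ are pairwise at least $2$ apart. Their $3f$ fault intervals $J$ cover each point at most nine times. Put $\Phi=(\sum_J\sup_JU^2)^{1/2}$. Then $\mathbb E\Phi\le C_0\sqrt f$ for an absolute constant $C_0$.

For $y=k_0*b$, we have $\int(y^2+\dot y^2)=\|b\|_2^2$ and $\sup_Jy^2\le2\int_J(y^2+\dot y^2)$. Thus (G1) holds with $\sigma^2=18$. If all $f$ sites are faulty, then $\Phi>K\sqrt f/10$. For $K>10C_0$, this has probability at most

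$$\vartheta^f,\qquad\text{where }\vartheta=\exp\big(-(K/10-C_0)^2/36\big).$$

*Step 3: Counting walks.* Put $n=\lfloor\ell/5\rfloor\ge\ell/10$. Consider walks using the ten steps in $\pm(\mathcal Z_1\cup\mathcal Z_2\cup\mathcal Z_3)$ and visiting at most $n$ distinct sites.

The difference $z$ of two distinct sites on such a walk satisfies $|z_0|\le n$ and $|z_1|+|z_2|\le n$. If $(z_1,z_2)\ne0$, their times differ by at least $\ell-3n\ge2$. Otherwise they differ by $2|z_0|\ge2$. Step 2 therefore applies to every subset of these sites.

Call such a walk *heavy* if it has $k$ vertices, counted with repetition, and visits at least $k/27$ distinct faulty sites. For $K\ge K_0$, a heavy walk with $k$ vertices starts at a given site with probability at most

$$10^k2^k\vartheta^{k/27}\le e^{-c_1K^2k},$$

where $c_1>0$ is absolute.

If the origin is bad, take the set $H\ni0$ from Lemma 3. Traverse a spanning tree of $H$ by a walk from the origin with $2|H|-1$ vertices. If $|H|\le n$, this walk is heavy. Otherwise, cover it by at most $3|H|/n$ subwalks with $n$ vertices each. One of them is heavy, and it starts at one of at most $(t+1)^3$ deterministic sites. Consequently,

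$$\mathbb P(X_t\le0)\le\mathbb P(U_t\le-0.7K)+\sum_{k\ge1}e^{-c_1K^2k}+(t+1)^3e^{-c_1K^2\ell/10}.$$

With $c=c_1/60$ and $K_0$ large, this is at most $1/5$ for all $t\le e^{cK^2\ell}$. By symmetry, the stationary probability is at least $1/2$. This proves the mixing bound.

*Step 4: Arithmetic of the delays.* For the delays $(\sqrt\tau,\tau)$, any nonzero pair with $|n_1|<\sqrt\tau/2$ has $|n_1\sqrt\tau+n_2\tau|\ge\sqrt\tau/2$. Hence $\ell\ge\sqrt\tau/2$.

Next put $L=\eta\sqrt\tau<\tau$. If $\ell(\tau_1,\tau)\le L$, then $\operatorname{dist}(n_1\tau_1,\tau\mathbb Z)\le L$ for some integer $1\le n_1\le L$. Each $n_1$ accounts for a fraction at most $2L/\tau$ of $(0,\tau)$. The total is at most $2\eta^2$. ∎

### A.4 A lower bound for driver recovery

We first bound signal strengths without computing the stationary law.

**Lemma 4 (Signal strength).** *Suppose that $\tau_0,\dots,\tau_q$ are at least $h$ apart, and that $G$ is smooth with $\sum_b\|\partial_bG\|_\infty\le L$. There is $C=C(h,L)$ such that, in the stationary regime, for every $a$ and real $y$,*

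$$\big|\mathbb E[G(Z_0+ye_a)-G(Z_0)]\big|\le s_a\,(e^{Cy^2}-1)^{1/2}.$$

*In particular, $s_a\ge C^{-1/2}|\mathbb E\,\partial_aG(Z_0)|$.*

*Proof.* Let $\chi(t)=(1-|t+\tau_a|/h)_+$. The process $X+y\chi$ has lagged state $Z_0+ye_a$ at time zero. On $[-\tau-h,0]$, it solves (1) with an additional adapted drift $u$ satisfying

$$|u_t|\le|y|\Big(|\dot\chi(t)|+\sum_b\|\partial_bG\|_\infty\,\chi(t-\tau_b)\Big).$$

Minkowski's inequality gives $\int u^2\le Cy^2$. The segment at time $-\tau-h$ is unchanged, so $Z_0+ye_a$ has law $\mu$ under the measure $\mathbb Q$ of Lemma 1. By Cauchy–Schwarz, every $F\in L^2(\mu)$ satisfies

$$|\mathbb EF(Z_0+ye_a)-\mathbb EF(Z_0)|\le\|F\|_{L^2(\mu)}(e^{Cy^2}-1)^{1/2}.$$

Take $F=G-F_a$, where $F_a$ does not depend on $x_a$, and minimize over $F_a$. Dividing by $|y|$ and letting $y\to0$ gives the last claim. ∎

For equation (2) with $\ell\ge5$, the lemma applies with $h=1$. Take $y=2K+1$. Its left side is at least one for $a=0$. For $a=1,2$, it is bounded below because $\tanh$ is strictly increasing and, by (4), $Z_0$ is tight uniformly in the delays. Thus $s_{\min}\ge c(K)>0$, as claimed in Section 3.4.

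We now construct two systems that coincide in one of two long-lived regimes. Since the observations are stationary, we must also show that both systems give this regime substantial mass.

**Proof of Theorem 3.** Put $v=2K+10$. Choose $0<\rho<\min(1/4,K/12)$ so small that

$$\kappa:=\frac{(K-12\rho)^2}{2(1+\rho)}>\max\{2v^2\rho,\ (1-\epsilon)K^2/2\}.$$

Set $h=\rho/(2K+1)$, $n=q-1$, $w=nh$ and $K'=K-2\rho$. A bar denotes the average over the first $n$ delays, so that $\bar x=n^{-1}\sum_{a=1}^nx_a$ and $\bar X_t=n^{-1}\sum_{a=1}^nX_{t-ah}$. All limits are taken as $q\to\infty$.

Fix a smooth nonincreasing function $\xi$ with $\xi=1$ on $(-\infty,-\rho]$ and $\xi(-x)=1-\xi(x)$. For $i\in\{0,1\}$ and $\theta\in[-1,1]$, define

$$N^{i,\theta}=K'\big(1-2\xi(\bar x)\big)+\rho\,\xi(\bar x)\big(\theta+\tanh(\bar x+ix_q)\big).$$

These feedbacks satisfy Assumption 1 and the derivative bound, and they give the stated masks. Moreover,

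$$N^{i,\theta}=K-2\rho\ \text{ if }\bar x\ge\rho,\qquad N^{i,\theta}\le-K+4\rho\ \text{ if }\bar x\le-\rho.\tag{7}$$

*Step 1: Balancing the regimes.* Fix $i$, and let $b(\theta)$ be the stationary mean of $\xi(\bar X_0)$. The feedback $N^{\rm odd}=K'(1-2\xi(\bar x))$ is odd and nondecreasing, and its corresponding mean is $1/2$.

We have $N^{i,-1}\le N^{\rm odd}\le N^{i,1}$. With common noise and history, variation of constants on successive intervals of length $h$ orders the three solutions in the same way. Letting time tend to infinity gives $b(1)\le1/2\le b(-1)$.

At finite times, the mean is continuous in $\theta$ by Grönwall's inequality. It converges to $b(\theta)$ uniformly by Theorem 1(i), so $b$ is continuous. Choose $\theta_i$ with $b(\theta_i)=1/2$. The two systems are those with feedbacks $N^{0,\theta_0}$ and $N^{1,\theta_1}$. Below, $X$ is the stationary solution of either one.

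*Step 2: Signal strengths.* We have $\partial_0G=-1$. Write $A=\rho\,\xi(\bar x)\operatorname{sech}^2(\bar x+ix_q)$. Since $\xi'\le0$ and $K'>\rho$, we have $\partial_aG\ge A/n$ for $1\le a\le n$. Also, $\partial_qG=iA$.

By (4) and Chebyshev's inequality, $|\bar X_0+iX_{-\tau}|>2K+3$ has probability at most $2/9$. Hence

$$\mathbb EA(Z_0)\ge\rho\big(\tfrac12-\tfrac29\big)\operatorname{sech}^2(2K+3).$$

Lemma 4 now proves part (i).

*Step 3: Leaving a regime is rare.* Put $m_t=w^{-1}\int_{t-w}^tN_s\,ds$. By (4), $Y$ is $2K$-Lipschitz, and $|\bar Y_t-m_t|\le Kh+2K/w\le\rho$ for large $q$. We claim that, for either sign,

$$\pm(m_{t_0}+\bar U)\ge7\rho\ \text{ on }[t_0,t_1]\quad\Longrightarrow\quad\pm\bar X\ge\rho\ \text{ on }[t_0,t_1].\tag{8}$$

Take the plus sign; the other case is identical. Initially, $\bar X_{t_0}\ge6\rho$. As long as $\bar X\ge\rho$, the values entering the average $m$ are at least $K-4\rho$, while the original values they replace are at most $K$. Thus $m_t\ge m_{t_0}-4\rho$, which gives $\bar X_t\ge2\rho$. Continuity proves (8).

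Define $\mathcal L_t^\pm=\{\pm\bar X\ge\rho\text{ on }[t-w,t]\}$ and $\mathcal L_t=\mathcal L_t^+\cup\mathcal L_t^-$. On $\mathcal L^\pm_t$, we have $\pm m_t\ge K-4\rho$. By (8), the regime persists as long as $|\bar U|\le K-11\rho$. Lemma 2 therefore gives

$$\mathbb P\big(\mathcal L_t,\text{ and }|\bar X|<\rho\text{ somewhere on }[t,t+r]\big)\le(r+1)e^{-\kappa w}.\tag{9}$$

*Step 4: Entering a regime is much more likely.* Put $t_0=\rho w$ and $t_1=t_0+w$. Let $\psi$ equal $v$ on $[1,t_0-1]\cup[w/2,w/2+t_0]$, decrease linearly to zero over the adjacent unit intervals, and vanish elsewhere.

For $t\in[t_0,t_1]$, the window $[t-w,t-h]$ contains one of these two plateaus. Hence, for large $q$,

$$\bar\psi_t\ge v(t_0-3)/w\ge(2K+9)\rho,\qquad\|\dot\psi+\psi\|_2^2\le2v^2\rho w+O(1).$$

Split $U=U^{\rm old}+U^{\rm new}$ according to the noise before and after time zero. The event $\mathcal O=\{|\bar U^{\rm old}|\le\rho\text{ on }[0,2w]\}$ belongs to $\mathcal F_0$, and it has probability $1-o(1)$ by Lemma 2. By Lemma 2 and (G2), each of the two events

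$$\mathcal B^\pm=\{|\bar U^{\rm new}\mp\bar\psi|\le\rho\text{ on }[0,2w]\}$$

has probability at least $e^{-2v^2\rho w}$. Both are independent of $\mathcal F_0$.

On $\mathcal O\cap\{\pm m_0\ge0\}\cap\mathcal B^\pm$, we have $\pm m_{t_0}\ge-2K\rho$ and $\pm\bar U\ge(2K+7)\rho$ on $[t_0,t_1]$. By (8), $\mathcal L_{t_1}$ occurs. Stationarity equates the probabilities of entering and leaving $\mathcal L$, so (9) yields

$$e^{-2v^2\rho w}\,\mathbb P(\mathcal L_0^c\cap\mathcal O)\le\mathbb P(\mathcal L_0^c\cap\mathcal L_{t_1})=\mathbb P(\mathcal L_0\cap\mathcal L_{t_1}^c)\le(2w+1)e^{-\kappa w}.$$

Since $\kappa>2v^2\rho$, we obtain $\mathbb P(\mathcal L_0)\to1$. Step 1 gives $\mathbb P(\mathcal L_0^-)\le1/2$. Therefore $\mathbb P(\mathcal L_0^+)\ge1/2-o(1)$.

*Step 5: Indistinguishability.* It suffices to treat $T=\exp((1-\epsilon)K^2\tau/2)$. Let $X'$ solve $dX'=(K'-X')\,dt+dW$ from $X'_{-w}=X_{-w}$. By (7) and (9), $X=X'$ on $[-w,T]$ on the event $\mathcal L^+_{-w}$, apart from an event of probability $o(1)$.

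Conditionally on $\mathcal F_{-w}$, the variable $X'_0$ is Gaussian with mean $K'+e^{-w}(X_{-w}-K')$ and variance $(1-e^{-2w})/2$. The expected total variation distance between this law and $\mathcal N(K',1/2)$ tends to zero.

Let $\nu$ be the law on $[0,T]$ of the stationary Ornstein–Uhlenbeck process with mean $K'$. By the Markov property of $X'$, both systems satisfy

$$\mathbb E\,F(X|_{[0,T]})\ge\tfrac12\int F\,d\nu-o(1),$$

uniformly over measurable $F$ with values in $[0,1]$.

For any estimator, possibly randomized, let $F_i$ be its probability of missing the mask of system $i$, given the path. Since $F_0+F_1\ge1$, one of them has $\nu$-mean at least $1/2$. Under that system, the error probability is at least $1/4-o(1)$. ∎

### A.5 Matching upper bounds

A candidate that omits a driver must incur a visible error along the trajectory. The next lemma establishes this without mixing. It cancels the feedback only near the times that the candidate and the true drift read.

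**Lemma 5 (Interleaved observations).** *Let $X$ be stationary. Let $f:\mathbb R^{q+1}\to[0,1]$ be measurable and depend only on the arguments in a set $A$ with $|A|\le2d$. Fix $\beta>1$ and $r\ge\log(K+1)$. Suppose the sets*

$$I_j=\bigcup_{a\in A}[t_j-\tau_a-r-1,\ t_j-\tau_a+1],\qquad j=1,\dots,n,$$

*are disjoint. For some $C=C(K,\beta)$, with $\zeta=4d\,e^{-(e^r-K)^2}$ and $p=e^{-Cd}\big(\int f\,d\mu-\zeta\big)_+^{\beta^2}$, we have*

$$\mathbb P\Big(\sum_jf(Z_{t_j})\le np/4\Big)\le e^{-np/4}+n\zeta.\tag{10}$$

*Proof.*

*Step 1: Local cancellation.* On each component $[b,b']$ of $I_j$, write

$$X_t=Y^j_t+\int_b^te^{-(t-s)}dW_s,\qquad Y^j_t=e^{-(t-b)}X_b+\int_b^te^{-(t-s)}N_s\,ds.$$

Put $\chi_j(t)=\max_{a\in A}(1-|t-t_j+\tau_a|)_+$. Its support has measure at most $4d$. Within each component, the support lies at least $r$ after the left endpoint.

On $I_j$, let $u^j$ be $\dot\chi_jY^j+\chi_jN$ clipped to $[-2K-1,2K+1]$, and set $u^j=0$ elsewhere. Let $\mathbb Q_j$ and $\widetilde W^j$ be given by Lemma 1. On each component, put $V^j_t=\int_b^te^{-(t-s)}d\widetilde W^j_s$. Finally, define $F_j=f\big((V^j_{t_j-\tau_a})_{a\in A}\big)$.

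If $|X_b|\le e^r$ at every left endpoint, then $|Y^j|\le K+1$ on the support of $\chi_j$, and no clipping occurs. In that case $(\chi_jY^j)'=-\chi_jY^j+u^j$, so $V^j=X$ wherever $\chi_j=1$. By (4) and the Gaussian tail bound,

$$\mathbb P\big(F_j\ne f(Z_{t_j})\big)\le\zeta.$$

Since $F_j^\beta\le F_j$, Lemma 1 now gives

$$\mathbb E_{\mathbb Q_j}F_j\ge e^{-4C_1d}\Big(\int f\,d\mu-\zeta\Big)_+^\beta,\qquad C_1=\beta'(2K+1)^2/2.$$

*Step 2: A product supermartingale.* Define

$$\Psi^j_t=\mathbb E_{\mathbb Q_j}[F_j\mid\mathcal F_t]^\beta\,\exp\big(-C_1\,|\operatorname{supp}\chi_j\cap[t,\infty)|\big).$$

By the conditional form of Lemma 1, this is a $\mathbb P$-submartingale with values in $[0,1]$. The variable $F_j$ depends only on the increments of $\widetilde W^j$ over $I_j$. Thus $\Psi^j$ changes only on $I_j$, starts from a deterministic value, and ends at $F_j^\beta$. By Step 1, its initial value is at least $p$ if $C=4(1+\beta)C_1$.

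Order the endpoints of all components of all the sets $I_j$. Between consecutive endpoints, at most one $\Psi^j$ changes. Hence $\prod_j(1-\Psi^j/2)$ is a supermartingale along these times. As $e^{-x}\le1-x^\beta/2$ on $[0,1]$, we obtain

$$\mathbb E\,e^{-\sum_jF_j}\le(1-p/2)^n\le e^{-np/2}.$$

Markov's inequality and Step 1 prove (10). ∎

**Proof of Theorem 4.** For a candidate $(\widetilde G,\widetilde S)$, put $\Delta=\widetilde G-G$.

*Step 1: Choice of observation times.* Suppose $\widetilde S$ omits a true driver. Then $f=\Delta^2/(4K^2)$ takes values in $[0,1]$, depends on at most $2d$ arguments, and has $\int f\,d\mu\ge s^2/(4K^2)$.

We choose times $t_j\in[\tau,T-1]$, at least one apart, such that (10) holds with

$$np\ge(4+40/K^2)\,d\Lambda,\qquad n\zeta\le e^{-\Lambda}.\tag{11}$$

Under (a), apply Lemma 5 with $\beta^2=1+\epsilon/2$ and $e^r=K+T_\circ$, so that $\zeta=4de^{-T_\circ^2}$. Each chosen time excludes a set of measure at most $8d^2(r+2)$ for the others. We can therefore choose $n=\lceil T_\circ/(16d^2(r+2))\rceil$ times greedily in $[\tau,\tau+T_\circ/2]$.

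If $C$ in (a) is large, then $\zeta\le s^2/(8K^2)$ and $n\zeta\le e^{-\Lambda}$. Moreover, for constants $c,c',C'$ depending only on $K$ and $\epsilon$,

$$np\ge c\,e^{-C'd}s^{2+\epsilon}\frac{T_\circ}{\log T_\circ}\ge c'e^{-C'd}s^{2+\epsilon}\,T_\circ^{(1+\epsilon/2)/(1+\epsilon)}\ge c'e^{(C/2-C')d}\Lambda.$$

This gives (11) for large $C$.

Under (b), put $p=s^2/(4K^2)$, $n=\lceil C_2d\Lambda/s^2\rceil$ and $t_j=\tau+(j-1)n/\gamma$. By Theorem 1(i) and the Markov property, the joint law of the $Z_{t_j}$ is within $n\zeta$ of $\mu^{\otimes n}$ in total variation, where $\zeta=2(K+2)e^{-n}$. Under the product law, $\mathbb Ee^{-\sum_j f}\le(1-p/2)^n$, which gives (10). A large $C_2=C_2(K)$ gives (11). A large $C$ in (b) ensures $T_\circ\ge n^2/\gamma$, so the times lie in $[\tau,T-1]$.

*Step 2: From sums to integrals.* By stationarity, (10) also holds for the times $t_j+y$, for each $y\in[0,1]$. Apply Markov's inequality to the measure of the set of failing shifts. With probability at least $1-4e^{-\Lambda}$, at least half of the shifts have sum greater than $np/4$. On this event,

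$$\frac12\int_\tau^T\Delta(Z_t)^2dt\ge2K^2\cdot\frac{np}8\ge10d\Lambda.\tag{12}$$

*Step 3: Comparison of objectives.* The objective (3) of any candidate, minus that of $(G,S)$, equals

$$\int_\tau^T\Delta(Z_t)^2dt-2\int_\tau^T\Delta(Z_t)\,dW_t+5\Lambda(|\widetilde S|-|S|).$$

The exponential of $\frac12\int\Delta\,dW-\frac18\int\Delta^2dt$ has mean one. Outside an event of probability $e^{-\Lambda}$, the difference is therefore at least

$$\frac12\int_\tau^T\Delta(Z_t)^2dt-4\Lambda+5\Lambda(|\widetilde S|-|S|).$$

This is at least $\Lambda$ if $\widetilde S\supsetneq S$. By (12), it is also at least $\Lambda$ if $\widetilde S$ omits a driver. The exceptional probabilities sum to at most $5|\mathcal H|e^{-\Lambda}=\delta$. ∎

**Proof of Corollary 1.** Apply Theorem 4 with $\delta=1/10$, $s=d^{-2}$ and $\Lambda=O(d)$. This gives

$$\log T^*(d,\tau)\le\min\{Cd,\ K^2\tau/2+C\sqrt\tau+C\log d\}.$$

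Conversely, apply Theorem 3 with $q=\min\{d-1,\lfloor\tau/h\rfloor\}$. Its two systems form an admissible class once $d$ and $\tau$ are large, because $c/q\ge d^{-2}$. Therefore

$$T^*(d,\tau)\ge\exp\big((1-\epsilon)K^2qh/2\big)-qh.$$

Taking $\epsilon=1/2$ proves the first claim. If $d/\tau\to\infty$, then $qh/\tau\to1$ for every fixed $\epsilon$. Letting $\epsilon\downarrow0$ proves the second. ∎
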